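\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PL}{\textsc{Polytree Learning}}
\newcommand{\WSP}{\textsc{Weighted Set Packing}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Pot}{\mathcal{P}_{\mathcal{F}}}
\newcommand{\dF}{\delta_{\mathcal{F}}}
\newcommand{\Ring}{\mathcal{R}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\wait}{wait}
\DeclareMathOperator{\conv}{conv}
\newcommand{\prob}[3]{\begin{center}\begin{minipage}{.9\linewidth}
#1\\ \textbf{Input}: #2\\ \textbf{Question}: #3\end{minipage}\end{center}}

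\title{Polytree Learning in $2^{n+o(n)}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytree is a Bayesian network that has no cycle even when the directions of its arcs are ignored. \PL{} asks for a polytree of maximum score on $n$ variables. Grüttemeier, Komusiewicz, and Morawietz solved it in $3^n\cdot|I|^{\Oh(1)}$ time, where $|I|$ is the instance size, and smaller bases have been obtained only by restricting the parent sets. We give a deterministic algorithm with running time $2^{n+\Oh(\sqrt n\log n)}\cdot|I|^{\Oh(1)}$ for arbitrary parent sets and arbitrary scores. We also show that the best possible base for \PL{} equals that for \WSP{}, so a base below~$2$ would break the $2^n$ barrier for general \SC{}. Finally, we remove the dependence on the number of parent sets. In particular, polynomially bounded scores allow a total running time of $2^n\cdot n^{\Oh(1)}$, which is nearly linear in the size of a full score table.
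\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution by a directed acyclic graph on the variables and one conditional distribution per variable. In score-based structure learning, the data are summarized by local scores $f_v(P)$ that measure how well the parent set $P$ explains the variable $v$, and one looks for a graph with the largest total score. Since inference in general networks is intractable, it is common to restrict the graph. \emph{Polytrees}, the orientations of forests, are a classical choice. They admit efficient inference~\cite{Pearl}, and they still allow a variable to have many parents. Finding a best polytree, the \PL{} problem, is NP-hard~\cite{Das}.

So far, this restriction has made exact learning slower. An optimal unrestricted network on $n$ variables can be found with $2^n\cdot n^{\Oh(1)}$ operations~\cite{SM}, whereas the best general bound for polytrees has base~$3$. We close this gap in the base.

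\paragraph{Related Work.}
Answering a question of Gaspers et al.~\cite{GKLOS}, Grüttemeier, Komusiewicz, and Morawietz~\cite{GKM} solved \PL{} in $3^n\cdot|I|^{\Oh(1)}$ time, where $|I|$ is the instance size. The work closest to ours is due to Harviainen, Sommer, and Sorge~\cite{HSS}. They gave a second algorithm with the same bound and improved it to $(2+\varepsilon)^n\cdot|I|^{\Oh(1)}$ when the maximum parent set size $p$ is constant. Their dynamic program keeps $\Oh(p\log n)$ unfinished vertices and has $2^n\cdot n^{\Oh(p\log n)}$ states. This argument also tolerates growing~$p$, but it gives no saving once $p$ is of order $n/\log n$.

Harviainen et al.\ also showed that base~$2$ is optimal under the Set Cover Conjecture~\cite{Cyg}. Recent preprints refute that conjecture~\cite{CMZ,KKN}. Their algorithms require sets of at most logarithmic size. To our knowledge, no base below~$2$ is known for general \SC{}, and the Log-Set Cover Conjecture of Krauthgamer and Trabelsi~\cite{KT} remains open.

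For small integer weights, algebraic methods are available. Björklund et al.~\cite{BHKK} used fast subset convolution to find minimum spanning trees in hypergraphs. That problem lacks the constraint that each vertex picks only one parent set. Applying determinantal sieving~\cite{EKW} to the graphic matroid yields a randomized algorithm for \PL{} with base~$2$, whose running time is polynomial in the numerical value of the scores.

\paragraph{Our Results.}
Our main result is a deterministic algorithm that solves every instance of \PL{} in $2^{n+\Oh(\sqrt n\log n)}\cdot|I|^{\Oh(1)}$ time (Theorem~\ref{thm:main}). The running time is linear in the number of parent sets, and scores are only added and compared. We use the dynamic program of Harviainen et al.\ with a different order of the vertices. In this order the set of unfinished vertices may be large, but apart from $\Oh(\sqrt n)$ vertices it is a final segment of one parent set of the input.

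We then show that \PL{} and \WSP{} have the same optimal base (Theorem~\ref{thm:equiv}). This statement needs no conjecture. It implies that any base below~$2$ for \PL{} would give a base below~$2$ for general \SC{}.

The factor $|I|^{\Oh(1)}$ matters when all $n\cdot2^{n-1}$ local scores are given, so we also prove bounds that do not depend on the number of parent sets. For arbitrary scores we reduce \PL{} to $2^{o(n)}$ max-sum subset convolutions (Theorem~\ref{thm:dense}). With a recent algorithm of Stoian~\cite{Sto}, the \emph{total} running time drops below $3^n$ for scores with $\Oh(n)$ bits. For polynomially bounded scores we obtain a deterministic total running time of $2^n\cdot n^{\Oh(1)}$ (Corollary~\ref{cor:small}), which is within a factor $n^{\Oh(1)}$ of the time needed to read a full table. This follows from an algorithm that computes weighted sums over all polytrees with $\Oh(n^6 2^n)$ ring operations (Theorem~\ref{thm:count}).

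\section{Preliminaries}

\paragraph{Notation.}
We write $X+v$ for $X\cup\{v\}$, $X-v$ for $X\setminus\{v\}$, and $P\times v$ for $P\times\{v\}$. In a directed graph $(X,A)$, the \emph{parent set} of $v$ is $P^A_v:=\{u\mid(u,v)\in A\}$, and $v$ is a \emph{child} of each of its parents. The \emph{skeleton} is the undirected multigraph with one edge for each arc. If the skeleton is acyclic, then $(X,A)$ is a \emph{polytree on $X$}. An \emph{in-tree} is a polytree in which every vertex has a directed path to a common root.

\paragraph{Problem Definition.}
We use the formulation and notation of~\cite{GKM}. The vertex set is $N=\{1,\dots,n\}$ with $n\ge2$. Each vertex $v$ has a local score function $f_v\colon2^{N-v}\to\mathbb N_0$ with $f_v(\emptyset)=0$, and $\score(A):=\sum_v f_v(P_v^A)$.

\prob{\PL}{A vertex set $N$, local scores $\Fa=\{f_v\mid v\in N\}$, and an integer $t$.}{Does some polytree on $N$ have score at least $t$?}

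For $X\subseteq N$, let $\opt(X)$ be the maximum score of a polytree on $X$. We often \emph{glue} polytrees: if two polytrees share at most one vertex, then their union is a polytree. If no vertex has parents in both, then their scores add up.

\paragraph{Input Representation.}
The input lists the positive local scores in binary. The \emph{potential parent sets} of $v$ are the members of $\Pot(v):=\{P\mid f_v(P)>0\}\cup\{\emptyset\}$, and $\dF:=\max_v|\Pot(v)|$. Deleting arcs creates no cycle, so some optimal polytree uses only potential parent sets. Let $W\ge1$ be the largest local score and $L$ its bit length. Then $\dF\le|I|$ and $L\le|I|$, and we may assume $t\le nW$. Running times refer to a random-access machine and include the bit cost of arithmetic.

\section{Parameterization by the Number of Vertices}

In this section, neither the parent sets nor the scores are restricted. We first present the algorithm and then examine whether its base can be lowered.

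\subsection{A Faster FPT Algorithm}

We build a polytree by choosing one parent set at a time. The following definition is essentially the dynamic program of Harviainen et al.~\cite{HSS}.

\begin{definition}
A \emph{configuration} is a pair $(S,T)$ with $T\subseteq S\subseteq N$. The vertices of $S$ are \emph{placed}, those of $T$ are \emph{open}, and those of $S\setminus T$ are \emph{closed}. A \emph{move} is a tuple $(S,T,v,P)$ where $(S,T)$ is a configuration, $v$ is not closed, $P\in\Pot(v)$, and $|(P+v)\cap S|\le1$. It has \emph{gain} $f_v(P)$ and leads to the configuration
\[
\bigl(S\cup(P+v),\ (T\cup(P\setminus S))-v\bigr).
\]
A \emph{run} is a sequence of moves that leads from $(\emptyset,\emptyset)$ to $(N,\emptyset)$.
\end{definition}

\begin{lemma}\label{lem:sound}
The total gain of a run is the score of a polytree on $N$.
\end{lemma}
\begin{proof}
A move $(S,T,v,P)$ adds exactly the vertex $v$ to the closed vertices. Hence a run chooses exactly one parent set for each vertex. The arcs chosen before this move have both ends in $S$, and the star $(P+v,P\times v)$ has at most one vertex in $S$. By gluing, the chosen arcs form a polytree after every move.
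\end{proof}

There are $3^n$ configurations. We cannot keep $T$ small, since one move may open $\Omega(n)$ vertices. Instead, we construct a run in which $T$ always has a short description. The first step reduces this task to in-trees.

\begin{lemma}\label{lem:clusters}
For every polytree $(N,A)$ there are a partition $C_1,\dots,C_q$ of $N$ and vertices $r_j\in C_j$ such that, for every $j$,
\begin{enumerate}[a)]
\item $C_j$ induces an in-tree with root $r_j$,
\item every vertex of $C_j-r_j$ has all its parents in $C_j$, and
\item $r_j$ has at most one parent outside $C_j$, and such a parent lies in $C_1\cup\dots\cup C_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Root each component of the skeleton arbitrarily and delete all arcs that point away from the root. Let the $C_j$ be the components that remain, let $r_j$ be the vertex of least depth in $C_j$, and sort the components by the depth of~$r_j$. All remaining arcs point upward, which gives~a). An arc that enters $C_j$ from outside was deleted, so it joins its head to the neighbor above it. Its head is therefore $r_j$, and there is at most one such arc. Its tail has smaller depth than $r_j$ and thus lies in an earlier component.
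\end{proof}

Fix a polytree $(N,A)$ that uses only potential parent sets, and fix such a partition. Every vertex of $C_j-r_j$ has exactly one child in $C_j$, which we call its \emph{successor}. For $u\in C_j$, let $P'_u:=P^A_u\cap C_j$, and let $B_u$ consist of $u$ and all vertices with a directed path to $u$ inside $C_j$. The sets $B_w$ with $w\in P'_u$ partition $B_u-u$. Two sets $B_u$ and $B_w$ are disjoint unless $u\in B_w$ or $w\in B_u$.

A \emph{schedule} of $B_u$ is an ordering of $B_u$ that starts with $u$ and lists every other vertex after its successor. A vertex \emph{waits at $v$} if it comes after $v$ while its successor comes before $v$. Let $\wait(v)$ be the set of these vertices.

\begin{lemma}\label{lem:run}
Concatenate any schedules of $C_1=B_{r_1},\dots,C_q=B_{r_q}$. Closing the vertices in this order, each $v$ with the parent set $P^A_v$, is a run. The move $(S,T,v,P^A_v)$ of this run satisfies $T-v=\wait(v)$.
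\end{lemma}
\begin{proof}
Suppose that the configuration $(C_1\cup\dots\cup C_{j-1},\emptyset)$ has been reached. By Lemma~\ref{lem:clusters}~c), closing $r_j$ is a move, and it opens $P'_{r_j}$. From then on, the placed vertices of $C_j-r_j$ are exactly those whose successor is closed. Indeed, suppose that this holds when it is the turn of $v\neq r_j$. Then $v$ is open. By Lemma~\ref{lem:clusters}~b), its parents are exactly the vertices with successor $v$, so none of them is placed. Thus closing $v$ is a move, and it preserves the property. The property gives $T-v=\wait(v)$, and it shows that the schedule of $C_j$ ends in $(C_1\cup\dots\cup C_j,\emptyset)$.
\end{proof}

\begin{definition}
A \emph{remainder} is a set of the form $\{x\in P-z\mid x>i\}$, where $i,z\in N$ and $P$ is a potential parent set of some vertex.
\end{definition}

There are at most $n^3\dF$ remainders, and they can be listed without knowing $A$. The empty set is a remainder. So is $\{x\in P'_h\mid x>i\}$ for all $h,i\in N$, because $P'_h$ misses at most one vertex of $P^A_h$. The next lemma is the key step.

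\begin{lemma}\label{lem:schedule}
Let $b\ge2$ and $c\ge0$ be integers, and let $|B_u|\le b^{c+1}$. Then $B_u$ has a schedule in which every set $\wait(v)$ is the union of at most $c$ remainders and at most $(c+1)b$ further vertices. Moreover, if $|B_v|>b$, then at most $c-1$ remainders are used for $\wait(v)$.
\end{lemma}
\begin{proof}
We use induction on $c$. For $c=0$ every schedule works: it has at most $b$ vertices, and none of them satisfies $|B_v|>b$.

Let $c\ge1$. Call $w\in B_u$ \emph{heavy} if $|B_w|>b^c$, and \emph{light} otherwise. If $u$ is light, the induction hypothesis applies to $B_u$ directly. Otherwise the heavy vertices form an in-tree with root $u$. List them so that each one other than $u$ comes after its successor. Immediately after each heavy vertex $h$, insert the schedules that the induction hypothesis provides for the sets $B_w$, where $w$ ranges over the light vertices of $P'_h$ in increasing order. The result is a schedule of $B_u$.

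Consider any $v\in B_u$. If $w$ waits at $v$, then all of $B_w$ comes after $v$, so no other vertex of $B_w$ waits at $v$. The sets $B_w$ with $w\in\wait(v)$ are therefore pairwise disjoint. Since $|B_u|\le b^{c+1}$, fewer than $b$ heavy vertices wait at $v$.

If $v$ is heavy, then all schedules inserted after earlier heavy vertices are complete. Hence no light vertex waits at $v$, and no remainder is needed.

If $v$ is light, then $v\in B_w$ for a light vertex $w\in P'_h$ of a heavy vertex $h$. In this case $\wait(v)$ is the union of
\begin{itemize}
\item the heavy vertices that wait at $v$,
\item the remainder $\{x\in P'_h\mid x>w\}$, and
\item the vertices that wait at $v$ in the schedule of $B_w$.
\end{itemize}
Note that every vertex of the second set does come after $v$, whether it is heavy or light. Compared with the schedule of $B_w$, we use one more remainder and fewer than $b$ more further vertices. Both claims follow.
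\end{proof}

\begin{theorem}\label{thm:main}
\PL{} can be solved in $2^{n+\Oh(\sqrt n\log n)}\cdot\dF\cdot L$ time. More generally, for every integer $c\ge1$ it can be solved in
\[
2^n\cdot n^{\Oh(c\cdot n^{1/(c+1)})}\cdot(\dF)^c\cdot L
\]
time, where the hidden constant does not depend on $c$.
\end{theorem}
\begin{proof}
The first bound is the case $c=1$ of the second. Let $b:=\lceil n^{1/(c+1)}\rceil$. Call a move $(S,T,v,P)$ \emph{admissible} if $T-v$ is the union of at most $c$ remainders and at most $(c+1)b$ further vertices, where only $c-1$ remainders are allowed if $|P|>b$. The admissible moves are the arcs of a directed graph on configurations. This graph is acyclic because every move closes a vertex. The algorithm lists its arcs and computes a path of maximum gain from $(\emptyset,\emptyset)$ to $(N,\emptyset)$.

\textit{Correctness.} By Lemma~\ref{lem:sound}, every such path has gain at most $\opt(N)$. Conversely, take an optimal polytree $(N,A)$ that uses only potential parent sets. We have $|C_j|\le n\le b^{c+1}$, so Lemma~\ref{lem:schedule} provides a schedule of every~$C_j$. Lemma~\ref{lem:run} turns these schedules into a run with gain $\opt(N)$. If $|P^A_v|>b$, then $|B_v|\ge|P'_v|+1\ge|P^A_v|>b$. Hence all moves of this run are admissible.

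\textit{Running time.} In a move, $v\in T$ if and only if $v\in S$. A move is thus determined by $S$, $T-v$, and $(v,P)$. There are at most $n\dF$ pairs $(v,P)$, and at most $n(n+1)^b$ of them satisfy $|P|\le b$. We therefore find all admissible moves by testing at most
\[
2^n\cdot(n+1)^{(c+1)b}\cdot\Bigl((n^3\dF)^{c-1}\cdot n\dF+(n^3\dF)^c\cdot n(n+1)^b\Bigr)=2^n\cdot n^{\Oh(cb)}\cdot(\dF)^c
\]
candidates. We process the moves by increasing number of closed vertices and store the best gain of each reached configuration in a trie. Each move costs $n^{\Oh(1)}$ time, plus one addition and one comparison of numbers with $\Oh(L+\log n)$ bits. Since $b\le2n^{1/(c+1)}$, the bound follows. The moves of an optimal path give an optimal polytree.
\end{proof}

A large constant $c$ gives the running time $2^{n+\Oh(n^\varepsilon)}\cdot|I|^{\Oh(1)}$ for any fixed $\varepsilon>0$. The choice $c=\lceil\log_2n\rceil$ gives $2^n\cdot(n\dF)^{\Oh(\log n)}\cdot L$. Since $\dF\le(n+1)^p$, this includes the bound of Harviainen et al.~\cite{HSS}.

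\subsection{Equivalence with Set Packing}

We now compare \PL{} with the following problem.

\prob{\WSP}{A universe $U$, a list of nonempty subsets of $U$ with weights in $\mathbb N_0$, and an integer $t$.}{Are there pairwise disjoint sets in the list with total weight at least $t$?}

Let $\lambda_{\mathrm{PL}}$ be the infimum of all $\lambda\ge1$ such that \PL{} can be solved in $\lambda^n\cdot|I|^{\Oh(1)}$ time. Define $\lambda_{\mathrm{SP}}$ in the same way for \WSP{}, with $|U|$ in place of $n$. For multigraphs $G$ and $H$, let $G+H$ be their union, where the two edge sets are regarded as disjoint.

\begin{lemma}\label{lem:replace}
Let $H$ be a connected multigraph that contains a vertex set $Y$, and let $G+H$ be acyclic. If $H'$ is a forest that shares only vertices of $Y$ with $G$, then $G+H'$ is acyclic.
\end{lemma}
\begin{proof}
A cycle in $G+H'$ uses edges of both graphs, so it contains a path in $G$ between two distinct vertices of $Y$. These vertices are also joined by a path in $H$. Then $G+H$ has a cycle.
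\end{proof}

One direction of the next theorem is the construction of Harviainen et al.~\cite{HSS} with weights. In the other direction we cut a tree into small pieces, as Krauthgamer and Trabelsi~\cite{KT} did for finding a given tree in a graph.

\begin{theorem}\label{thm:equiv}
$\lambda_{\mathrm{PL}}=\lambda_{\mathrm{SP}}$.
\end{theorem}
\begin{proof}
Fix an integer $g\ge2$.

$(\ge)$ Let $J$ be an instance of \WSP{}. Take the vertex set $U\cup\{v^*,v_1,\dots,v_k\}$ with $k:=\lceil|U|/g\rceil$. If $Y$ is a disjoint union of at most $g$ listed sets, let $f_{v_i}(Y+v^*)$ be the largest weight of such a representation, for every~$i$. All other scores are~$0$. Parent sets $Y_i+v^*$ for the vertices $v_i$ form a polytree exactly when the $Y_i$ are pairwise disjoint. A packing has at most $|U|\le gk$ sets, so the two optima agree. The new instance has size $|J|^{\Oh(g)}$ and at most $(1+1/g)|U|+2$ vertices. Hence $\lambda_{\mathrm{SP}}\le\lambda_{\mathrm{PL}}^{1+1/g}$ for every $g$.

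$(\le)$ Let $I$ be an instance of \PL{}. A \emph{guess} consists of
\begin{itemize}
\item a set $D$ of at most $g$ vertices and a set $P_v\in\Pot(v)$ for each $v\in D$, which define $A_0:=\bigcup_{v\in D}P_v\times v$ and $Z:=\bigcup_{v\in D}(P_v+v)$, and
\item sets $Z_1,\dots,Z_r\subseteq Z$ with $r\le|D|$ and $2\le|Z_j|\le g$.
\end{itemize}
Let $G_0$ be the skeleton of $(Z,A_0)$ plus, for each $j$, the path through the vertices of $Z_j$ in increasing order. We keep only the guesses for which $G_0$ is acyclic. There are $|I|^{\Oh(g^2)}$ guesses.

For each guess we build a packing instance. Its universe consists of $N\setminus D$ and new elements $e_1,\dots,e_r$, so it has at most $n$ elements. Consider all pairs $(X,Y)$ with
\[
X\subseteq N,\qquad|X|\le n/g+g,\qquad X\setminus Z\subseteq Y\subseteq X\setminus D,\qquad Y\neq\emptyset.
\]
Let $w(X,Y)$ be the maximum score of a polytree on $X$ in which only vertices of $Y$ have parents. If $|X\cap Z|\le1$, we list the set $Y$. If $X\cap Z=Z_j$, we list the set $Y+e_j$. In both cases the weight is $w(X,Y)$. We claim that $\opt(N)$ is the maximum, over all guesses, of $\score(A_0)$ plus the optimal packing weight.

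\textit{Correctness.} Consider a packing, its pairs $(X_i,Y_i)$, and polytrees $H_i$ that attain their weights. The sets $D,Y_1,Y_2,\dots$ are pairwise disjoint. Hence the scores of $A_0$ and the $H_i$ add up, and the sets $X_i$ meet only inside $Z$. Delete from $G_0$ the paths whose element $e_j$ is unused. Then, for one $i$ at a time, replace the path through $X_i\cap Z$ by the skeleton of $H_i$. If $|X_i\cap Z|\le1$, this is just gluing. Every $e_j$ is used at most once, so the required path is always present, and Lemma~\ref{lem:replace} shows that no cycle arises. We obtain a polytree of the required score.

Conversely, let $(N,A)$ be optimal and use only potential parent sets. Root its skeleton. As long as possible, pick a deepest vertex whose remaining subtree has more than $n/g$ vertices, add it to $D$, and remove this subtree. Then $|D|\le g$, and deleting $D$ from the skeleton leaves components with at most $n/g$ vertices. Set $P_v:=P_v^A$ for $v\in D$.

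Consider the stars $(P^A_v+v,P^A_v\times v)$ with $v\notin D$ and $P^A_v\neq\emptyset$. Link two stars if they share a vertex outside $Z$. A \emph{piece} is the union of the stars in one connected class of this relation. Each piece is connected. It stays connected when $D$ is deleted, because neither the centers nor the linking vertices lie in $D$. Thus it has at most $n/g+g$ vertices.

Let $Z_1,\dots,Z_r$ be the intersections with $Z$ of those pieces that have at least two vertices in $Z$. Delete the other pieces and replace these pieces by their paths, one at a time. Lemma~\ref{lem:replace} shows that $G_0$ is acyclic. Since $(Z,A_0)$ has at most $|D|$ components, we have $r=0$ or $\sum_j(|Z_j|-1)<|D|$. Hence we have described a valid guess. For each piece, let $X$ be its vertex set, and let $Y$ consist of $X\setminus Z$ and the centers of its stars. These sets $Y$ are pairwise disjoint, and $w(X,Y)$ is at least the score of the piece. This gives a packing of weight at least $\score(A)-\score(A_0)$.

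\textit{Running time.} There are $2^{\Oh(n\log g/g)}\cdot n^{\Oh(g)}$ pairs $(X,Y)$, and Theorem~\ref{thm:main} computes each weight in $2^{\Oh(n/g+g)}\cdot|I|^{\Oh(1)}$ time. Suppose that \WSP{} can be solved in $\lambda^{|U|}\cdot|J|^a$ time with $a\ge1$. For fixed $g$ we then solve $I$ in $\lambda^n\cdot2^{\Oh(an\log g/g)}\cdot|I|^{\Oh(1)}$ time, where the constant in the middle factor is absolute. The base tends to $\lambda$ as $g$ grows.
\end{proof}

\begin{corollary}
If \PL{} can be solved in $(2-\varepsilon)^n\cdot|I|^{\Oh(1)}$ time for some $\varepsilon>0$, then there is an $\varepsilon'>0$ such that every instance $J$ of \SC{} with $u$ elements can be solved in $(2-\varepsilon')^u\cdot|J|^{\Oh(1)}$ time.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:equiv}, $\lambda_{\mathrm{SP}}<2$. Let $k\le u$ be the number of sets allowed in the cover, and let $\eta>0$. As in~\cite{Ned}, a cover that contains a set of size at least $\eta u$ is found in $2^{(1-\eta)u}\cdot|J|^{\Oh(1)}$ time by trying each such set and running the usual dynamic program on the other elements. To find the remaining covers, list every nonempty subset $Y$ of every smaller set, with weight $(u+1)|Y|-1$. A packing has weight at least $(u+1)u-k$ exactly when it covers the universe with at most $k$ sets. The packing instance has size $2^{\eta u}\cdot|J|^{\Oh(1)}$, so a sufficiently small $\eta$ gives the claim.
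\end{proof}

\section{Many Parent Sets}

Since $\dF$ can be as large as $2^{n-1}$, we now look for running times that do not depend on it. The \emph{max-sum subset convolution} of two functions $G,H$ on $2^N$ is
\[
(G*H)(S):=\max_{X\subseteq S}\bigl(G(S\setminus X)+H(X)\bigr).
\]
Let $\conv(n,W)$ be the time needed to compute all its values when the inputs are integers of absolute value at most $2nW+1$. This covers inputs in $\{0,\dots,nW\}\cup\{-\infty\}$: encode $-\infty$ as $-2nW-1$ and read negative results as $-\infty$.

We assemble a polytree from parts that are larger than a single parent set. Let $b:=\lceil\sqrt n\rceil$.

\begin{definition}
A \emph{type} is a triple $\tau=(v,Z,O)$ with $v\in N$ and $Z,O\subseteq N$ such that $|Z|\le1$, $|O|\le b$, and $O\cap(Z+v)=\emptyset$. Let $X\subseteq N\setminus Z$ with $O+v\subseteq X\cup Z$. A \emph{$\tau$-block for $X$} is a polytree on $X\cup Z$ in which no vertex of $(O\cup Z)-v$ has a parent.
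\end{definition}

Fix an optimal polytree $(N,A)$ that uses only potential parent sets, and a partition as in Lemma~\ref{lem:clusters}. Call a vertex $v$ \emph{major} if it is one of the roots $r_j$ or if $|B_v|>b$. For a major vertex $v$, let $O$ be the set of major vertices in $P'_v$. Let $Z:=P^A_v\setminus P'_v$ if $v$ is a root, and $Z:=\{v\}$ otherwise. The star $(P^A_v+v,P^A_v\times v)$ and the in-trees on the sets $B_w$ with $w\in P'_v\setminus O$ together form a block of type $(v,Z,O)$. We call these the \emph{blocks of $A$}. Their arc sets partition $A$.

\begin{lemma}\label{lem:blocks}
In $(1+\sqrt3)^n\cdot2^{\Oh(\sqrt n\log n)}\cdot L$ time, one can compute a function $H_\tau$ on $2^N$ for every type $\tau$ such that
\begin{enumerate}[a)]
\item every value $H_\tau(X)\neq-\infty$ is the score of a $\tau$-block for $X$, and
\item if a block of $A$ has type $\tau=(v,Z,O)$ and vertex set $S$, then its score is at most $H_\tau(S\setminus Z)$.
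\end{enumerate}
\end{lemma}
\begin{proof}
First compute $\opt(Y)$ by brute force for all $Y$ with $|Y|\le b$. For each type $\tau=(v,Z,O)$ and each cyclic shift $u_1,\dots,u_n$ of the vertex order, we run a dynamic program. Let $U_i:=\{u_{i+1},\dots,u_n\}$. The states are the triples $(i,S,Q)$ with $0\le i\le n$, $S\subseteq N$, $Q\subseteq S\cap U_i$, and
\begin{equation}\label{eq:state}
|(S\setminus Q)\cap U_i|\le i+b+2.
\end{equation}
For every $P\in\Pot(v)$ with $O\cup Z\subseteq P+v$, the state $(0,P+v,P\setminus(O\cup Z))$ starts with value $f_v(P)$. The transitions from a state $(i-1,S,Q)$ are as follows.
\begin{itemize}
\item If $u_i\notin Q$, go to $(i,S,Q)$ with gain $0$.
\item If $u_i\in Q$, choose $R\subseteq N\setminus S$ with $|R|<b$ and go to $(i,S\cup R,Q-u_i)$ with gain $\opt(R+u_i)$.
\end{itemize}
Transitions whose target violates~\eqref{eq:state} are omitted, and every state keeps the largest value that reaches it. For $X\subseteq N\setminus Z$, let $H_\tau(X)$ be the largest value of $(n,X\cup Z,\emptyset)$ over all shifts. Entries that receive no value are $-\infty$.

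\textit{Correctness.} By gluing, the value of a reached state $(i,S,Q)$ is the score of a polytree on $S$ in which no vertex of $Q\cup((O\cup Z)-v)$ has a parent. This proves~a).

For~b), start with $P=P^A_v$, so that initially $Q=P'_v\setminus O$. Choose $R=B_w-w$ when a vertex $w$ of this set has its turn. The final value is at least the score of the block. It remains to find a shift for which~\eqref{eq:state} holds throughout. Let $\mu(w):=|B_w|-1$ for $w\in P'_v\setminus O$, and $\mu(w):=0$ otherwise. After step $i$, each vertex of $(S\setminus Q)\cap U_i$ lies in $(O\cup Z)+v$ or in one of the chosen sets $R$. It therefore suffices that $\mu(u_1)+\dots+\mu(u_i)\le i$ for all $i$.

Such a shift exists by the classical cycle lemma argument. Let $s_k:=\sum_{w\le k}(\mu(w)-1)$ for $0\le k\le n$, and note that $s_n\le0$. Start the shift right after an index $k^*$ that maximizes $s_k$. Every prefix sum of $\mu-1$ in the new order equals $s_k-s_{k^*}$ or $s_n-s_{k^*}+s_k$ for some $k$, and both are at most~$0$.

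\textit{Running time.} Let $\rho:=\sqrt3-1<1$, so that $2/\rho=2+\rho=1+\sqrt3$. For fixed $i$, the number of states is
\[
2^i\sum_{j\le i+b+2}\binom{n-i}{j}2^{n-i-j}\ \le\ 2^i\rho^{-(i+b+2)}(2+\rho)^{n-i}\ =\ \rho^{-(b+2)}(1+\sqrt3)^n.
\]
We generate only the reached states. There are $n^{\Oh(b)}$ types, $n$ shifts, and $n^{\Oh(b)}$ transitions per state. Reading the input and computing the values $\opt(Y)$ takes $(2^nn^{\Oh(1)}+n^{\Oh(b)})\cdot L$ time.
\end{proof}

\begin{theorem}\label{thm:dense}
\PL{} can be solved in $2^{\Oh(\sqrt n\log n)}\cdot\bigl(\conv(n,W)+(1+\sqrt3)^n\cdot L\bigr)$ time.
\end{theorem}
\begin{proof}
We maintain a function $G_T$ on $2^N$ for every set $T$ of at most $b$ vertices. Initially $G_\emptyset(\emptyset)=0$, and all other values are $-\infty$. We perform $n$ rounds. In each round we consider every $T$ and every type $\tau=(v,Z,O)$ such that $v\in Z$ implies $v\in T$, and such that $T':=(T-v)\cup O$ has at most $b$ vertices. Let $G'(S):=G_T(S)$ if $Z\subseteq S$, and $G'(S):=-\infty$ otherwise. We replace $G_{T'}$ by the pointwise maximum of $G_{T'}$ and $G'*H_\tau$. At the end we return $G_\emptyset(N)$.

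\textit{Correctness.} Every finite value $G_T(S)$ is the score of a polytree on $S\supseteq T$ in which no vertex of $T$ has a parent. To see that an update preserves this, note that it glues such a polytree to a $\tau$-block, and that the two share exactly the set $Z$. If $Z=\{v\}$, then $v\in T$ has no parent in the old polytree. Any other vertex in $Z$ has no parent in the block. Hence the scores add up, and the vertices of $T'$ have no parents in the union. In particular, $G_\emptyset(N)\le\opt(N)$.

For the converse, add the blocks of $A$ one at a time. Treat $C_1,\dots,C_q$ in this order, and within $C_j$ treat every major vertex other than $r_j$ after its successor. By Lemma~\ref{lem:clusters}, each block meets the union of the earlier blocks exactly in its set~$Z$. Let $T$ be the set of major vertices that lie in an added block but whose own block has not been added. Adding a block of type $(v,Z,O)$ turns $T$ into $(T-v)\cup O$, and $v\in Z$ implies $v\in T$. The sets $B_w$ with $w\in T$ are pairwise disjoint and have more than $b$ vertices each, so $|T|\le b$ at all times. Each of these at most $n$ steps is thus one of our updates. Lemma~\ref{lem:blocks}~b) gives $G_\emptyset(N)\ge\score(A)$.

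\textit{Running time.} After applying Lemma~\ref{lem:blocks}, we compute $n^{\Oh(b)}$ convolutions. All finite entries are scores of polytrees and are therefore at most $nW$.
\end{proof}

Direct evaluation of the convolutions gives a total running time of $3^{n+o(n)}\cdot L$. Building on the subcubic min-plus matrix product of Alman and Vassilevska Williams~\cite{AV}, Stoian~\cite[Corollary~2]{Sto} showed that the min-sum subset convolution of integer functions can be computed deterministically in $2.9997^n$ time, up to polynomial factors. We apply this to the negated functions, for entries with $\Oh(n)$ bits.

\begin{corollary}
If the local scores have $\Oh(n)$ bits, then \PL{} can be solved in $\Oh(2.9998^n)$ total time, regardless of the number of potential parent sets.
\end{corollary}

\section{Many Parent Sets and Small Scores}

For small scores we can combine base~$2$ with independence of $\dF$. We solve a more general counting problem. Let $K$ be a commutative ring, and let $w_v\colon2^{N-v}\to K$ be functions with $w_v(\emptyset)=1$. The \emph{weight} of a polytree $(X,A)$ is $\prod_{v\in X}w_v(P^A_v)$.

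We work in the ring $\Ring:=K[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$. An element is stored as the list of its coefficients at the $2^n$ monomials $x^X:=\prod_{u\in X}x_u$. Multiplication in $\Ring$ is subset convolution over $K$.

\begin{theorem}[\cite{BHKK}]\label{thm:fsc}
Two elements of $\Ring$ can be multiplied with $\Oh(n^22^n)$ additions, subtractions, and multiplications in $K$.
\end{theorem}

For $\gamma=\sum_{Y\neq\emptyset}\gamma_Yx^Y$, let $\exp(\gamma)$ be the element whose coefficient at $x^X$ is the sum of $\prod_{Y\in\pi}\gamma_Y$ over all set partitions $\pi$ of $X$. Its constant term is~$1$. If $\gamma^{(i)}$ collects the terms of $\gamma$ with $\min Y=i$, then $\exp(\gamma)=\prod_i(1+\gamma^{(i)})$. So $\exp(\gamma)$ costs $n$ multiplications in $\Ring$.

Attaching a polytree to every member of a parent set corresponds to substituting an element of $\Ring$ for every variable. Doing this separately for each parent set would be too slow. We avoid this by factoring the substitution into steps that change one variable each, just as Gaussian elimination factors a matrix into elementary ones. Call a tuple $\beta=(\beta_1,\dots,\beta_n)\in\Ring^n$ \emph{normalized} if every $\beta_u$ equals $x_u$ times an element with constant term~$1$. Then $\beta_u^2=0$, so $F\mapsto F(\beta)$ is a well-defined $K$-algebra homomorphism from $\Ring$ to itself.

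\begin{lemma}\label{lem:subst}
Let $\beta$ be normalized. After $\Oh(n^2)$ operations in $\Ring$ for preprocessing, one can compute $F(\beta)$ for any given $F\in\Ring$ with $\Oh(n)$ operations in $\Ring$.
\end{lemma}
\begin{proof}
Let $\psi\in\Ring$ have constant term~$1$ and not involve $x_i$. Let $E_{i,\psi}$ be the homomorphism that maps $x_i$ to $x_i\psi$ and fixes the other variables. Write $F=F_0+x_iF_1$, where $F_0$ and $F_1$ do not involve $x_i$. Then $E_{i,\psi}(F)=F_0+x_i\psi F_1$, which costs $\Oh(1)$ operations. The element $\psi^{-1}=\sum_{k=0}^n(1-\psi)^k$ also has constant term~$1$ and does not involve $x_i$. Hence $E_{i,\psi^{-1}}$ is the inverse of $E_{i,\psi}$.

Let $\sigma_0$ be the map $F\mapsto F(\beta)$. We construct homomorphisms $\sigma_1,\dots,\sigma_n$ such that $\sigma_i$ fixes $x_1,\dots,x_i$ and the tuple $(\sigma_i(x_1),\dots,\sigma_i(x_n))$ is normalized. Given $\sigma_{i-1}$, write $\sigma_{i-1}(x_i)=x_i\psi_i$, where $\psi_i$ has constant term~$1$. Since $x_i^2=0$, we may choose $\psi_i$ so that it does not involve $x_i$. Set
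\[
\sigma_i:=E_{i,\psi_i^{-1}}\circ\sigma_{i-1}.
\]
This map fixes $x_1,\dots,x_{i-1}$, and $\sigma_i(x_i)=x_i\psi_i^{-1}\psi_i=x_i$. For $j>i$, the map $E_{i,\psi_i^{-1}}$ fixes $x_j$ and preserves constant terms, so the new tuple is normalized. Computing $\psi_i^{-1}$ and the new tuple takes $\Oh(n)$ operations.

Since $\sigma_n$ is the identity, we have $\sigma_0=E_{1,\psi_1}\circ\dots\circ E_{n,\psi_n}$. We obtain $F(\beta)$ by applying these $n$ maps.
\end{proof}

\begin{theorem}\label{thm:count}
The total weight of all polytrees on $N$ can be computed with $\Oh(n^62^n)$ additions, subtractions, and multiplications in $K$.
\end{theorem}
\begin{proof}
For $u\in N$, let $\beta_u\in\Ring$ be the sum, over all connected polytrees $(X,A)$ with $u\in X\subseteq N$, of the weight times $x^X$. Let $\alpha_u$ be the same sum restricted to the polytrees in which $u$ has no parent. The tuples $\alpha$ and $\beta$ are normalized. For distinct $u,v\in N$, define
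\[
F_v:=\sum_{P\subseteq N-v}w_v(P)\,x^P,\qquad F_{v,u}:=\sum_{P\subseteq N-v,\ u\in P}w_v(P)\,x^{P-u}.
\]
We claim that
\begin{align}
\alpha_u&=x_u\cdot\exp\Bigl(\sum_{v\neq u}\alpha_v\cdot F_{v,u}(\beta)\Bigr),\label{eq:alpha}\\
\beta_u&=\alpha_u\cdot F_u(\beta).\label{eq:beta}
\end{align}
For~\eqref{eq:beta}, take a connected polytree in which $u$ has the parent set $P$, and delete the arcs $P\times u$. This leaves one component containing $u$, in which $u$ has no parent, and one component for each vertex of $P$. Conversely, any vertex-disjoint choice of such components arises from exactly one connected polytree. Its weight is $w_u(P)$ times the product of their weights, because $w_u(\emptyset)=1$. Choices that are not vertex-disjoint contribute $0$ in $\Ring$.

For~\eqref{eq:alpha}, take a connected polytree on $X$ in which $u$ has no parent. Deleting $u$ partitions $X-u$ into components, each of which contains exactly one child $v$ of $u$. If $v$ had the parent set $P$, then deleting the arcs $(P-u)\times v$ splits its component as in the previous paragraph. Hence, for $Y\subseteq N-u$, the coefficient of $x^Y$ in $\sum_{v\neq u}\alpha_vF_{v,u}(\beta)$ is the total weight of all ways to attach $Y$ to $u$ as one such component. The exponential sums over the partitions of $X-u$, and the factor $x_u$ annihilates all terms that already contain $x_u$.

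The algorithm starts with the approximations $\tilde\alpha_u:=\tilde\beta_u:=x_u$ and performs $n-1$ rounds. A round first computes all new $\tilde\alpha_u$ by~\eqref{eq:alpha} from the old $\tilde\alpha$ and $\tilde\beta$. It then computes all new $\tilde\beta_u$ by~\eqref{eq:beta} from the new $\tilde\alpha$ and the old $\tilde\beta$.

\textit{Correctness.} Both tuples stay normalized, since the exponentials and the elements $F_u(\tilde\beta)$ have constant term~$1$. Initially they agree with $\alpha$ and $\beta$ up to degree~$1$. Suppose that they agree up to degree $k$. Then the exponentials and the elements $F_u(\tilde\beta)$ are correct up to degree $k$. The factor $x_u$ makes the new $\tilde\alpha_u$ correct up to degree $k+1$. Since $\tilde\alpha_u$ has no constant term, the same follows for the new $\tilde\beta_u$. After $n-1$ rounds we therefore know $\beta$.

Let $\Gamma$ be the element without constant term whose coefficient at $x^X$, for $X\neq\emptyset$, is that of $\beta_{\min X}$. This coefficient is the total weight of the connected polytrees on $X$. The answer is thus the coefficient of $x^N$ in $\exp(\Gamma)$.

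\textit{Running time.} A round substitutes one tuple into $n^2$ elements and computes $n$ exponentials. By Lemma~\ref{lem:subst}, it takes $\Oh(n^3)$ operations in $\Ring$. There are $\Oh(n^4)$ such operations in total, and Theorem~\ref{thm:fsc} gives the bound.
\end{proof}

\begin{corollary}\label{cor:small}
An optimal polytree can be found deterministically in $2^n\cdot W\cdot(n+L)^{\Oh(1)}$ total time. In particular, if $W\le n^{\Oh(1)}$, then \PL{} can be solved in $2^n\cdot n^{\Oh(1)}$ time.
\end{corollary}
\begin{proof}
Let $y:=2^{n^2}$, which exceeds the number of polytrees on $N$. Apply Theorem~\ref{thm:count} to $K:=\mathbb Z/y^{nW+1}\mathbb Z$ and $w_v(P):=y^{f_v(P)}$. The result is $\sum_{s=0}^{nW}z_sy^s$, where $z_s<y$ is the number of polytrees with score $s$. Its leading digit in base $y$ is at position $\opt(N)$. With fast integer multiplication, an operation in $K$ takes $W\cdot(n+L)^{\Oh(1)}$ time.

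To find a polytree, go through all possible arcs $(u,v)$. Forbid the arc by setting $w_v(P):=0$ for all $P$ that contain $u$, and undo this change if the optimum drops. At the end, some optimal polytree avoids all forbidden arcs. It contains every other arc, since otherwise that arc would have stayed forbidden.
\end{proof}

\begin{corollary}
For arbitrary scores and every integer $k\ge1$, a polytree with score at least $(1-1/k)\opt(N)$ can be found in $2^n\cdot k\cdot(n+L+\log k)^{\Oh(1)}$ total time.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:small} to the scores $\lfloor nk\cdot f_v(P)/W\rfloor\le nk$. In the original scale, rounding loses at most $W/(nk)$ per vertex and thus at most $W/k$ in total. A single star is a polytree, so $\opt(N)\ge W$.
\end{proof}

\section{Conclusion}

\PL{} can be solved with exponential base $2+o(1)$ on all instances, and a smaller base is possible exactly if it is possible for \WSP{}. Several questions remain. We removed the term $o(n)$ from the exponent only for small scores. Is there a $2^n\cdot|I|^{\Oh(1)}$-time algorithm for arbitrary scores? Our algorithms also need exponential space, and it would be interesting to know how much time must be paid for polynomial space. Finally, our gains are asymptotic, and the lower-order factors are large for the values of $n$ that exact solvers can handle. Experiments could show how much the restriction to admissible moves saves on real score tables, and whether Theorem~\ref{thm:count} can be made practical for Bayesian model averaging over polytrees.

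\end{document}
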